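# CARDINAL UTILITY FROM BINARY CHOICES WITH DISCRETE TASTE SHOCKS: IDENTIFICATION AND MINIMAX EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which distributions of the random term allow cardinal utility to be recovered in the nonparametric binary choice model. First, we give a necessary and sufficient condition for identification. It applies to a continuous utility without flat parts, common to both alternatives, when all pairs from a compact connected set of attributes are in the support. The condition compares the range of the utility with a number computed from the support of the random term by a Euclidean algorithm.

Second, we find the minimax exponent for a scalar attribute with a known design density and an increasing concave utility with bounded curvature. Here the random term has finitely many atoms, smaller in absolute value than half the utility range. The best exponent valid for all large sample sizes $N$ is $5/(6+3\max\{\omega,1/2\})$, where $\omega$ measures how well the ratios of the atoms can be approximated by rationals. In particular, let the shocks of the two alternatives be i.i.d. with $J$ values. Then utility is not identified for $J=2$. For almost every choice of the values, the rate is $N^{-5/9+o(1)}$ for $J=3$ and $N^{-2/3+o(1)}$ for $J\ge4$.

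## 1. INTRODUCTION

In a binary choice model, a consumer compares two alternatives with attributes $z_1$ and $z_2$. She selects the first when the difference $V(z_1)-V(z_2)$ of their subutilities is at least as large as an unobservable random term $\eta$. The distribution $F$ of $\eta$ describes how tastes vary in the population. When the population consists of finitely many types, $F$ is a step function.

Manski (1975) and Cosslett (1983) estimated this model without a parametric form for $F$. Matzkin (1988, 1992) dispensed with a parametric form for $V$ as well. Her estimator searches over all monotone $F$, and the estimate can be taken to be a step function. Her identification theorem, however, excludes step functions as the truth, since it requires $F$ to be strictly increasing (Assumption Γ.3). It also requires $V$ to be known on a set rich enough to trace out $F$ (Assumption W.3′).

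In this paper we remove both requirements. We ask for which $F$ the choices still determine $V$ up to origin and scale, and how quickly $V$ can then be learned. Both answers depend on the arithmetic of the support of $F$.

Two extreme cases of the first question are classical. Debreu (1958) showed that an ordering of all utility differences determines a cardinal utility. Luce and Edwards (1958) observed that a single threshold leaves a periodic function undetermined. The intermediate cases lead to simultaneous Abel equations (Zdun (1989)) and to functions with several periods on an interval (Fine and Wilf (1965), Castelli, Mignosi and Restivo (1999), Tijdeman and Zamboni (2003)). Our identification theorem uses the subtractive reduction of the latter papers, which also occurs in percolation theory (Kraaikamp and Meester (1995)). Its last step adapts a covering argument for quasiperiodic words (Marcus and Monteil (2006)).

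Our main results concern the second question, on which we know of no earlier work. In a regular model such as the logit, the usual rate for a twice differentiable function is $N^{-2/5}$ (cf. Stone (1982)). We show that discrete shocks almost always give a faster rate once they take three or more values, although exceptional values make every polynomial rate unattainable. The upper bound borrows two ideas. One is to estimate a functional of an edge from observations near a preliminary estimate of the edge (Korostelev and Tsybakov (1993)). The other is the treatment of small divisors in boxcar deconvolution (Johnstone and Raimondo (2004)). In our problem the operator to be inverted and its eigenfunctions are both unknown, and the likelihood is discontinuous.

Section 2 describes the model, Section 3 studies identification, and Section 4 gives examples. Section 5 defines the estimator, Section 6 states the rates, and Section 7 summarizes. The proofs are in the appendices.

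## 2. THE MODEL

The observable choice is
$$y=1[V^*(z_1)-V^*(z_2)\ge\eta],\qquad z_1,z_2\in Z\subset R^K .$$
The pair $(z_1,z_2)$ has probability measure $G$. The random term $\eta$ is independent of $(z_1,z_2)$ and has distribution function $F^*$. Hence
$$\Pr(y=1\mid z_1,z_2)=F^*(V^*(z_1)-V^*(z_2)).$$
The same subutility applies to both alternatives, as in case (iv) of Matzkin's Assumption W.4. If each alternative carries its own shock, then $\eta=e_2-e_1$.

We denote by
$$L=\max V^*-\min V^*,\qquad A=\{|s|: s\in\operatorname{supp}F^*\}\setminus\{0\}$$
the *range* of the utility and the set of *thresholds*.

## 3. IDENTIFICATION

Let $W$ be the set of continuous functions on $Z$. Let $\Gamma$ be the set of nondecreasing functions from $R$ to $[0,1]$.

DEFINITION: *The model is identified if every $(V,F)\in W\times\Gamma$ that gives the true choice probabilities $G$-almost everywhere satisfies $V=\alpha V^*+\beta$ for some $\alpha>0$ and $\beta$.*

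We make the following assumptions.

**W.1.** $Z$ is compact and connected, and $V^*\in W$.

**W.2.** No level set of $V^*$ has an interior point relative to $Z$.

**G.1.** The support of $G$ is $Z\times Z$.

No restriction is placed on $F^*$. Under these assumptions, identification also gives $F(\alpha t)=F^*(t)$ at the continuity points of $F^*$ in $(-L,L)$, because the equality holds on a dense set.

Starting from $A_0=A$, keep the smallest threshold and subtract it from all the others:
$$a_n=\inf A_n,\qquad A_{n+1}=\big(\{a_n\}\cup\{s-a_n:s\in A_n\}\big)\setminus\{0\}.$$
Since $A_n\cup\{0\}$ is closed, the infimum is attained whenever it is positive. Define
$$\Lambda=\sup_{n\ge0}\,(a_0+\dots+a_{n-1}+2a_n),$$
with $\Lambda=\infty$ if $A$ is empty.

THEOREM 1: *Suppose that W.1, W.2 and G.1 hold. Then the model is identified if and only if $L\ge\Lambda$. If $L<\Lambda$, there is an infinite dimensional space of smooth functions $\psi$, vanishing near the ends of the range of $V^*$, such that $(V^*+\psi(V^*),F^*)$ gives the true choice probabilities whenever $\sup|\psi'|<1$.*

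Thus, when identification fails, knowledge of $F^*$ does not restore it. Neither do monotonicity and concavity if $V^*$ is smooth with a negative definite Hessian, since a small $\psi$ preserves both properties.

## 4. EXAMPLES

EXAMPLE 1: If zero is an accumulation point of the support, as in the logit and probit models, then $\Lambda=0$. If the support is $[a,b]$ with $0<a<b$, then $a_1=0$ and $\Lambda=2a$.

EXAMPLE 2: If $A$ is contained in the multiples of some $a>0$, then $a_n\ge a$ for all $n$ and the model is never identified. This covers i.i.d. shocks $e_1,e_2$ with two values.

EXAMPLE 3: Let $e_1,e_2$ be i.i.d. with values $0$, $a$ and $a+b$, where $a/b$ is irrational. Then $A_n=\{a_n,b_n,a_n+b_n\}$, where the pairs $a_n<b_n$ are produced by Euclid's algorithm and tend to zero. Since
$$a_0+\dots+a_{n-1}+2a_n=a+b-(b_n-a_n),$$
we have $\Lambda=a+b$. The model is identified exactly when the range of the utility is at least the range of the shock.

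## 5. ESTIMATION

From now on $Z=[0,1]$, and we have $N$ independent observations of $(z_1,z_2,y)$. Fix $B\ge4$.

**W.3.** $V^*$ belongs to the set $W_B$ of concave functions $V$ with $V(0)=0$, $V(1)\ge1$, $1/B\le V'\le B$, and $V'$ Lipschitz with constant $B$.

**Γ.1.** $F^*$ belongs to the set $\Gamma_B$ of discrete distributions whose atoms lie in $[-\frac12+\frac1B,\frac12-\frac1B]$, are at least $1/B$ apart, and have mass at least $1/B$. Moreover, $A$ is not empty.

**G.2.** $G$ has a known density $g$ with $1/B\le g\le B$.

Every distribution with finite support in $(-1/2,1/2)$ belongs to $\Gamma_B$ for large $B$.

Since origin and scale are not identified, our loss $d(V,\bar V)$ is the $L^2[0,1]$ distance between $V$ and $\bar V$ after each is standardized to mean zero and variance one. Increasing functions are positively correlated. Therefore, on $W_B$, $d(V,\bar V)$ is within constant factors of the $L^2$ distance from $\bar V$ to the affine transformations of $V$.

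Let $\theta=(V,F)\in W_B\times\Gamma_B$, where $F$ has atoms $s_1<\dots<s_k$ with masses $\pi_1,\dots,\pi_k$. Extend $V$ linearly to $R$ with a continuous derivative. The choice probability is
$$p_\theta(z_1,z_2)=\sum_j\pi_j1[z_1\ge T_j(z_2)],\qquad T_j(z)=V^{-1}(V(z)+s_j).$$
It jumps along the *edges* $T_j$. Put
$$\ell=\log N,\qquad \varepsilon=(\ell/N)^{2/3},\qquad \sigma=N^{-5/6}\ell^2 .$$

Split the sample into two halves. For a function $\varphi$ on $[0,1]^2$, let $E_i(\varphi,\theta)$ be the absolute difference between $\iint p_\theta\varphi\,dz_1dz_2$ and the average of $y\varphi/g$ over half $i$. The estimator is obtained in two steps.

*Step 1.* Let $\mathcal R$ be the set of triangles in $[0,1]^2$ with vertices in $N^{-1}\mathbb Z^2$. Choose $\tilde\theta\in W_B\times\Gamma_B$ to minimize
$$S_1(\theta)=\max_{R\in\mathcal R}\frac{E_1(1_R,\theta)}{\sqrt{|R|\ell/N}+\ell/N}.$$

*Step 2.* For each edge $\tilde T_j$ of $\tilde\theta$, let $\tilde I_j=\{z\in[0,1]:\varepsilon\ell\le\tilde T_j(z)\le1-\varepsilon\ell\}$. For integers $q$, let
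$$\varphi_{jq}(z_1,z_2)=1\big[z_2\in\tilde I_j,\ |z_1-\tilde T_j(z_2)|\le\varepsilon\ell\big]\exp\big(2\pi iq\tilde V(z_2)/B\big).$$
Choose $\hat\theta=(\hat V,\hat F)\in W_B\times\Gamma_B$ to minimize $S_1+S_2$, where
$$S_2(\theta)=\max_{j,\ |q|\le N}E_2(\varphi_{jq},\theta)/\sigma .$$

The parameter set is compact and the criteria are continuous, so measurable minimizers exist. The procedure uses $B$ and $g$. It does not use the number, locations or masses of the atoms.

## 6. RATES OF CONVERGENCE

Let $a=\min A$, and define
$$\Delta(m)=\max_{s\in A}\operatorname{dist}(ms/a,\mathbb Z),\qquad \omega=\limsup_{m\to\infty}\frac{\log(1/\Delta(m))}{\log m},\qquad \gamma=\frac5{6+3\max\{\omega,1/2\}} .$$
The value $\omega=\infty$ is allowed, and then $\gamma=0$. Let
$$R_N=\inf_{\check V}\ \sup_{V^*\in W_B}E\,d(\check V,V^*),$$
where the infimum is over all estimators, including those that use the true $F^*$.

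THEOREM 2: *Suppose that W.3, Γ.1 and G.2 hold. For every $\kappa>0$ there is $C$, depending only on $\kappa$, $B$ and $F^*$, such that the estimator of Section 5 satisfies*
$$\sup_{V^*\in W_B}E\,d(\hat V,V^*)\le CN^{-\gamma+\kappa}.$$

THEOREM 3: *Suppose that Γ.1 and G.2 hold, and let $\kappa>0$.*

*(i) For some $c>0$ and all large $N$, $R_N\ge cN^{-2/3}$.*

*(ii) For infinitely many $N$, $R_N\ge N^{-\gamma-\kappa}$.*

*(iii) If $A$ spans a space of dimension two over the rationals, then $R_N\ge N^{-5/9-\kappa}$ for all large $N$. If the dimension is one, $R_N$ is bounded away from zero.*

Together the theorems give
$$\limsup_{N\to\infty}\frac{\log R_N}{\log N}=-\gamma .$$
Ignorance of $F^*$ therefore does not change the exponent.

COROLLARY: *Suppose that G.2 holds and that $e_1,e_2$ are i.i.d. with $J$ values, whose range is less than $1/2$. Take $B$ large enough for Γ.1. If $J=2$, then $R_N$ does not tend to zero. For Lebesgue-almost every choice of the values,*
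$$R_N=N^{-5/9+o(1)}\ \text{ if }J=3,\qquad R_N=N^{-2/3+o(1)}\ \text{ if }J\ge4 .$$

In Example 3, $\omega+1$ is the irrationality exponent of $a/b$, so $\omega$ can take any value in $[1,\infty]$. The exponent $\gamma$ exceeds $2/5$ exactly when $\omega<13/6$. If $a/b$ is a Liouville number, the model is identified but no polynomial rate is attainable.

Informally, the exponent arises as follows. An edge can be located to within $N^{-2/3}$, and a weighted average along it to within $N^{-5/6}$. The curvature bound permits a perturbation proportional to $m^{-2}\sin(2\pi mV^*/a)$, which moves the edges by only $m^{-2}\Delta(m)$. Equating $m^{-2-\omega}$ with $N^{-5/6}$ gives an error $m^{-2}=N^{-5/(6+3\omega)}$.

## 7. SUMMARY

We have characterized the distributions under which binary choices identify a cardinal utility. For a scalar attribute and finitely many atoms, we have also found the minimax exponent and a distribution-free estimator that attains it.

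We have not determined the factors $N^{o(1)}$, the rate for several attributes, or the rate of Matzkin's maximum likelihood estimator in this setting. We make no claim that our estimator can be computed quickly.

## APPENDIX A

PROOF OF THEOREM 1: Normalize $\min V^*=0$, and put $L_n=L-a_0-\dots-a_{n-1}$. Then $L\ge\Lambda$ means that $L_n\ge2a_n$ for all $n$.

Say that a function $\phi$ on $[0,l]$ *has step* $s$ if $\phi(x+s)-\phi(x)$ is constant on $[0,l-s]$. Let $\mathcal P$ be the set of continuous nondecreasing functions on $[0,L]$ that have every step in $A$.

*Case 1: $L\ge\Lambda$.* Let $(V,F)$ give the true choice probabilities. We show that $V=\phi(V^*)$ for some $\phi\in\mathcal P$, and then that $\phi$ is affine.

Write $h^*$ and $h$ for the differences of $V^*$ and $V$ between the two alternatives. Let $s\in\operatorname{supp}F^*$ with $|s|<L$. The choice probability at any point of $\{h^*<s\}$ is strictly smaller than at any point of $\{h^*>s\}$. By G.1, the monotonicity of $F$ and the continuity of $h$, there is $t_s$ such that

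(A.1) $\quad h\le t_s$ on $\{h^*<s\}$, and $h\ge t_s$ on $\{h^*>s\}$.

Exchanging $z_1$ and $z_2$ when $s<0$, we obtain (A.1) for every $s\in A$ with $s<L$.

Choose $s\in A$ with $2s\le L$, and let $x=V^*(z)<V^*(z')=x'$. If $x'>s$, take $z''$ with $x-s<V^*(z'')<x'-s$. Otherwise $x<L-s$, and we take $z''$ with $x+s<V^*(z'')<x'+s$. In either case, comparing $z$ and $z'$ with $z''$ in (A.1) gives $V(z)\le V(z')$.

Next suppose that $V^*(z)=V^*(z')$ and $V(z)<V(z')$. The open set $\{V(z)<V<V(z')\}$ is nonempty because $Z$ is connected. By the last paragraph it lies in a level set of $V^*$, which contradicts W.2.

Hence $V=\phi(V^*)$ with $\phi$ nondecreasing. The range of $\phi$ is an interval, so $\phi$ is continuous. Now (A.1) gives $\phi(x+s)-\phi(x)=t_s$, so $\phi\in\mathcal P$.

A function with steps $a_n$ and $s>a_n$ on $[0,L_n]$ has step $s-a_n$ on $[0,L_{n+1}]$. By induction, every member of $\mathcal P$ has all steps in $A_n$ on $[0,L_n]$.

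Call $[x,x+\lambda]\subset[0,L]$ a *copy* of $[0,\lambda]$ if every member of $\mathcal P$ has the same increments on the two intervals. Since $L_n\ge2a_n$, the interval $[0,L_n]$ is the union of $[0,L_{n+1}]$ and its copy $[a_n,L_n]$. So $[0,L]$ is covered by finitely many copies of $[0,L_n]$, for every $n$.

Because $\sum a_n\le L$, there are arbitrarily small $s$ such that $s\in A_n$ and $2s\le L_n$ for some $n$. Choose $\lambda\in[s,2s)$ with $L_n-\lambda$ a multiple of $s$. Translates of $[0,\lambda]$ by multiples of $s$ cover $[0,L_n]$. Thus $[0,L]$ is covered by finitely many copies of $[0,\lambda]$, for arbitrarily small $\lambda$.

A minimal subcover contains each point at most twice, so it has at most $2L/\lambda$ members. Any interval $I\subset[0,L]$ contains at least $\lfloor |I|/2\lambda\rfloor$ nonoverlapping copies. Letting $\lambda\to0$, we find that for every $\phi\in\mathcal P$,

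(A.2) $\quad$ the increment of $\phi$ on $I$ is at least $|I|\,(\phi(L)-\phi(0))/4L$.

Let $\alpha$ be the largest number for which $\phi(x)-\alpha x$ is nondecreasing. This function belongs to $\mathcal P$. If it were not constant, (A.2) would allow us to increase $\alpha$. Hence $\phi$ is affine. Finally, $\alpha>0$ because the choice probability is not constant.

*Case 2: $L<\Lambda$.* Let $n$ be the first index with $L_n<2a_n$. (If $A$ is empty, take $n=0$ and $a_0=\infty$.) Let $\psi$ be any smooth function with compact support in the nonempty interval $(0,L_n)\cap(L_n-a_n,a_n)$. On $[0,L_n]$ it has every period $s\in A_n$, since it vanishes on $[0,L_n-s]$ and on $[s,L_n]$.

For $j=n-1,\dots,0$, extend $\psi$ from $[0,L_{j+1}]$ to $[0,L_j]$ with period $a_j$. This is consistent because $a_j\in A_{j+1}$ and $a_j\le L_{j+1}$. The extension is smooth and vanishes near both ends. It has every period $s\in A_j$, because $\psi(x+s)=\psi(x+s-a_j)=\psi(x)$.

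If $\sup|\psi'|<1$, then $\phi(x)=x+\psi(x)$ is an increasing bijection of $[0,L]$. For every $s\in\operatorname{supp}F^*$, the numbers $\phi(x)-\phi(x')-s$ and $x-x'-s$ have the same sign. This is clear if $s=0$ or $|s|>L$. Otherwise, extend $\psi$ to $R$ with period $|s|$, and note that the first number equals $\phi(x)-\phi(x'+s)$. Therefore $F^*(\phi(x)-\phi(x'))=F^*(x-x')$. Since $\phi$ fixes $0$ and $L$, it is not affine unless $\psi=0$. Q.E.D.

## APPENDIX B

In this appendix we prove Theorem 2. The positive constants $c$ and $C$ may change from line to line, but do not depend on $N$ or on $V^*$. We take $N$ large.

The first lemma locates the edges. For $\theta\in W_B\times\Gamma_B$, put $I_j=\{z\in[0,1]:T_j(z)\in[0,1]\}$. This is an interval of length at least $1/2B$.

LEMMA B.1: *Suppose that $\theta,\bar\theta\in W_B\times\Gamma_B$ satisfy $S_1(\theta)+S_1(\bar\theta)\le C$. Then they have the same number of atoms, $|\pi_j-\bar\pi_j|\le C\sqrt{\ell/N}$, and $|T_j-\bar T_j|\le C\varepsilon$ on $I_j$.*

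PROOF: For every $R\in\mathcal R$,

(B.1) $\quad\big|\iint_R(p_\theta-p_{\bar\theta})\big|\le C\big(\sqrt{|R|\ell/N}+\ell/N\big).$

Each level set of $p_\theta$ contains a square of side $c$. That square contains a triangle in $\mathcal R$ of area at least $c$ on which $p_{\bar\theta}$ is also constant. By (B.1), each value of $p_\theta$ is within $C\sqrt{\ell/N}$ of a value of $p_{\bar\theta}$, and conversely. The values of each function are $1/B$ apart, so the first two claims follow.

Let $D$ be the maximum of $|T_j-\bar T_j|$ on $I_j$, and suppose that $D\ge\varepsilon$. The edges are bounded on $[0,1]$, have slopes between $B^{-2}$ and $B^2$, and have $C$-Lipschitz derivatives. Take an interval $H\subset I_j$ of length $c_1\sqrt D$ that contains a maximizer. On $H$ both edges are within $Cc_1^2D$ of straight lines.

For a small constant $c_1$, it follows that $T_j-\bar T_j$ has constant sign and modulus at least $D/3$ on a subinterval of length $|H|/5$. Over the middle third of that subinterval, $T_j$ is at distance at least $cc_1\sqrt D$ from $0$ and $1$. Hence the part of the unit square between the two edges contains some $R\in\mathcal R$ with $|R|\ge cD^{3/2}$.

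On $R$, the difference $p_\theta-p_{\bar\theta}$ has constant sign and modulus at least $1/2B$. By (B.1), $|R|\le C\ell/N$, and so $D\le C\varepsilon$. Q.E.D.

The second lemma passes from the edges to the utility. We may assume $\omega<\infty$, and we fix $\nu>\max\{\omega,1/2\}$. Recall that $1\le L\le B$. A *cutoff for $s$* is a smooth function with compact support in $\{x: x\in(0,1),\ x+s\in(0,1)\}$.

LEMMA B.2: *Let $w$ be a function on $[0,L]$ whose derivative is bounded by $C$ and is $C$-Lipschitz. Let $0<\tau<1$ and $Q=\tau^{-1/(2+\nu)}$. Suppose that for each $s\in A$ there is a constant $c_s$ such that $r_s(x)=w(x+s)-w(x)-c_s$ satisfies*

*(a) $|r_s|\le C\varepsilon$ on $[0,L-s]$, and*

*(b) $|\int\chi(x)r_s(x)e^{i\zeta x}dx|\le C_\chi\tau$ for each fixed cutoff $\chi$ for $s$ and all $|\zeta|\le2\pi Q/a$.*

*Then $w$ is within $C(\varepsilon+Q^{-2})$ of an affine function in $L^2[0,L]$.*

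PROOF: Subtracting a linear function from $w$, we may assume $c_a=0$. Put $\delta=1/2B$. Choose a smooth $\chi\ge0$, supported in $[\delta,a+2\delta]$, with $\sum_{n\in\mathbb Z}\chi(x+na)=1$. By Γ.1, it is a cutoff for every $s\in A$.

The function $\bar w(x)=\sum_n(\chi w)(x+na)$ has period $a$ and a $C$-Lipschitz derivative. By (a), $|w-\bar w|\le C\varepsilon$ on $[0,L]$. The Fourier coefficients of $\bar w$ are
$$w_m=a^{-1}\int\chi w\,\mathsf e_m,\qquad \mathsf e_m(x)=e^{-2\pi imx/a},$$
and they satisfy $\sum_{|m|>Q}|w_m|^2\le CQ^{-4}$.

For $s\in A$, define
$$\Xi(x)=\sum_{n\ge0}\big[\chi(x-na)-\chi(x-s-na)\big].$$
This function is supported in $[\delta,s+2\delta]$, so it is a cutoff for $a$. It satisfies $\chi(x-s)=\chi(x)+\Xi(x-a)-\Xi(x)$. For $m\ne0$ we have $\int\chi\mathsf e_m=0$, and a change of variables gives
$$\int\chi r_s\mathsf e_m=\mathsf e_m(-s)\Big[aw_m+\int\Xi r_a\mathsf e_m\Big]-aw_m .$$
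By (b), $|\mathsf e_m(-s)-1|\,|w_m|\le C\tau$ for every $s\in A$. Therefore $|w_m|\le C\tau/\Delta(|m|)$ for $1\le|m|\le Q$.

Since $\nu>\omega$, we have $\Delta(m)\ge cm^{-\nu}$ for all $m\ge1$. If $\Delta(m)$ and $\Delta(m')$ are at most $t$ and $m>m'\ge0$, then $\Delta(m-m')\le2t$, and hence $m-m'\ge ct^{-1/\nu}$. So at most $CQt^{1/\nu}$ integers in $[1,Q]$ have $\Delta(m)\le t$. The $n$-th smallest of the values $\Delta(m)$, $1\le m\le Q$, is thus at least $c(n/Q)^\nu$. As $\nu>1/2$,
$$\sum_{1\le|m|\le Q}|w_m|^2\le C\tau^2Q^{2\nu}\sum_{n\ge1}n^{-2\nu}\le CQ^{-4}.$$
Hence $\bar w$ is within $CQ^{-2}$ of a constant in $L^2$. Q.E.D.

PROOF OF THEOREM 2: Let $\theta^*=(V^*,F^*)$. We apply Bernstein's inequality and a union bound over polynomially many functions. For $S_2$ we condition on the first half of the sample, and note that each $\varphi_{jq}$ is supported on a set of area at most $2\varepsilon\ell$. This gives $S_1(\theta^*)+S_2(\theta^*)\le C$ with probability at least $1-1/N$.

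Since $d\le2$, it suffices to work on this event. There $S_1(\tilde\theta)\le C$ and $S_1(\hat\theta)+S_2(\hat\theta)\le C$. So Lemma B.1 applies to any two of $\theta^*,\tilde\theta,\hat\theta$.

*A preliminary bound.* Put $w=\hat V\circ(V^*)^{-1}$ and $D_j=\hat T_j-T_j^*$. Write $x=V^*(z)$ with $z\in I_j^*$. Then

(B.2) $\quad r_j(x):=w(x+s_j^*)-w(x)-\hat s_j=\hat V(T_j^*(z))-\hat V(\hat T_j(z))=-\hat V'(T_j^*(z))D_j(z)+O(\varepsilon^2).$

If $s_j^*>0$, this is a residual of the kind in Lemma B.2. If $s^*_j=-s<0$, that residual is $-r_j(x+s)$.

By Lemma B.1, $|r_j|\le C\varepsilon$, so (a) holds and (b) holds with $\tau=\varepsilon$. The same is true with $\tilde\theta$ in place of $\hat\theta$. Lemma B.2 gives

(B.3) $\quad d(\tilde V,V^*)\le C\rho,\qquad \rho=\varepsilon^{2/(2+\nu)}.$

*Fourier coefficients of the edge error.* For $z_2\in\tilde I_j$, the band $|z_1-\tilde T_j(z_2)|\le\varepsilon\ell$ contains $T_j^*(z_2)$ and $\hat T_j(z_2)$, and no other edge of $\theta^*$ or $\hat\theta$. The integral of $p_{\theta^*}-p_{\hat\theta}$ across the band is therefore
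$$\pi_j^*D_j(z_2)+O\big(\varepsilon\ell\sqrt{\ell/N}\big).$$
The bounds on $S_2$ now give, for $|q|\le N$,

(B.4) $\quad\Big|\int_{\tilde I_j}D_j(z)\exp\big(2\pi iq\tilde V(z)/B\big)dz\Big|\le C\sigma .$

For $|q|>N$, (B.4) follows by integration by parts, since $D_j/\tilde V'$ is bounded and Lipschitz.

*Change to the true frequencies.* Let $\chi$ be a fixed cutoff for $s_j^*$, and put $\xi=\tilde V(z)\in[0,B]$. By (B.2),
$$\int\chi r_je^{i\zeta x}dx=-\int_{\tilde I_j}D_j(z)H(\xi)e^{i\zeta V^*(z)}dz+O(\varepsilon^2),$$
where $H(\xi)=\chi(V^*(z))\,\hat V'(T_j^*(z))\,V^{*\prime}(z)$. The function $H$ is Lipschitz and is supported in the interior of $\tilde V(\tilde I_j)$. We extend it by zero to $[0,B]$.

By (B.3), $V^*(z)=\alpha\xi+\beta+u(\xi)$, where $\|u\|_2\le C\rho$ and $u'$ is $C$-Lipschitz. Interpolation gives $\|u'\|_2\le C\rho^{1/2}$.

Let $f$ be Lipschitz on $[0,B]$ and vanish at both ends, and let $t$ be real. The Fourier coefficients $f_q$ of $e^{it\xi}f$ satisfy
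$$\sum|f_q|^2=\|f\|_2^2/B,\qquad \sum|(2\pi q/B-t)f_q|^2=\|f'\|_2^2/B .$$
Split $\sum|f_q|$ according to the size of $|2\pi q/B-t|$ and apply the Cauchy–Schwarz inequality. The result is
$$\sum|f_q|\le C\big(\|f\|_2+\|f\|_2^{1/2}\|f'\|_2^{1/2}\big),$$
uniformly in $t$.

Apply this with $t=\zeta\alpha$ to $f=H$ and to $f=H(e^{i\zeta u}-1)$. It shows that the Fourier coefficients of $He^{i\zeta V^*}$, as a function of $\xi$, have absolute sum at most $C(1+|\zeta|\rho^{3/4})$.

Now take $\tau=\sigma$ and $Q=\sigma^{-1/(2+\nu)}$. Then
$$Q\rho^{3/4}=(\varepsilon^{3/2}/\sigma)^{1/(2+\nu)}\le1 .$$
Together with (B.4) and $\varepsilon^2\le\sigma$, this proves condition (b) with $\tau=\sigma$. By Lemma B.2,
$$d(\hat V,V^*)\le C\big(\varepsilon+\sigma^{2/(2+\nu)}\big)\le C\ell^2N^{-5/(6+3\nu)} .$$
Taking $\nu$ close to $\max\{\omega,1/2\}$ completes the proof. Q.E.D.

## APPENDIX C

In this appendix we prove Theorem 3 and the Corollary. Throughout, $F^*$ is fixed and $V_0(z)=3z-z^2$. Up to an additive constant, which affects neither the data nor the loss, every small $C^2$ perturbation of $V_0$ belongs to $W_B$.

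PROOF OF THEOREM 3(i): Let $M=\lceil N^{1/3}\rceil$. Let $\psi\ne0$ be smooth, supported in $(0,1)$, and have integral zero. For $\xi\in\{0,1\}^M$ and a small constant $c_0$, put
$$V_\xi(z)=V_0(z)+c_0M^{-2}\sum_{n=1}^M\xi_n\psi(Mz-n+1).$$
Changing $\xi_n$ alters the choice probability only if one attribute lies in the $n$-th cell and the utility difference is within $Cc_0M^{-2}$ of an atom. This event has probability at most $Cc_0M^{-3}$. So neighboring hypotheses give samples at total variation distance at most $1/2$.

The difference $V_\xi-V_{\xi'}$ has mean zero on each cell. Its projection on the span of $1$ and $V_{\xi'}$ therefore has norm $O(\|V_\xi-V_{\xi'}\|_2/M)$. Hence
$$d(V_\xi,V_{\xi'})^2\ge cM^{-5}\sum_n|\xi_n-\xi_n'| .$$
Assouad's lemma (Tsybakov (2009), Section 2.7) gives $R_N\ge cM^{-2}$. Q.E.D.

A comparison of two fixed utilities would detect any displacement of the edges much larger than $1/N$. The next lemma hides a displacement of nearly $N^{-5/6}$ behind a random component of the utility.

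LEMMA C.1: *Fix $\kappa\in(0,1/10)$. There is $c>0$ such that the following holds for all large $N$. If $m$ is an integer, $1\le m\le Q\le N^{1/3}$, and*
$$\tau:=Q^{-2}\Delta(m)\le N^{-5/6-3\kappa},$$
*then $R_N\ge cQ^{-2}$.*

PROOF: We work in the coordinate $x=V_0(z)\in[0,2]$, in which the design density is still bounded. Put $M=N^{1/3}$ and $\lambda=N^{-2/3-\kappa}$.

*The two priors.* For a small constant $c_0$, let $u(x)=c_0Q^{-2}\sin(2\pi mx/a)$. Then $|u^{(r)}|\le C_rc_0Q^{r-2}$. If $t$ is a sum of at most $J$ terms of the form $\pm s_j$, then $\operatorname{dist}(mt/a,\mathbb Z)\le J\Delta(m)$, and so

(C.1) $\quad|u^{(r)}(x-t)-u^{(r)}(x)|\le C_{r,J}\,\tau Q^r .$

Let $X$ be a centered stationary Gaussian process with spectral density $(1+\zeta^2)^{-4}$. Its Cameron–Martin space is the Sobolev space $H^4(R)$. The suprema of $|X|$, $|X'|$ and $|X''|$ on $[0,2M]$ are $O_p(\sqrt{\log N})$. Put
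$$b(x)=N^{-2/3-2\kappa}X(Mx).$$
On $[0,2]$ we then have $\|b\|_\infty=o_p(\lambda)$ and $\|b'\|_\infty+\|b''\|_\infty=o_p(1)$.

Consider the two random utilities
$$\phi_{0,b}(x)=x+b(x),\qquad \phi_{1,b}(x)=x+u(x)+(1+u'(x))b(x).$$
With probability tending to one, their compositions with $V_0$ belong to $W_B$ up to a constant. They are within $o_p(Q^{-2})$ of $x$ and $x+u(x)$, respectively. The latter two utilities are at $d$-distance at least $cQ^{-2}$, because $\sin(2\pi mx/a)$ stays away from the affine functions in $L^2[0,2]$, uniformly in $m$.

It therefore suffices to show that the laws $P_0$ and $P_1$ of the sample under the two priors have total variation distance tending to zero.

*Sensitive observations.* Call an observation $(x_1,x_2)$ *sensitive* if $|x_1-x_2-s|\le\lambda$ for some atom $s$. Call $x_1$ and $x_2$ its *endpoints*. Join two sensitive observations if an endpoint of one is within $4/M$ of an endpoint of the other.

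An observation is sensitive with probability at most $C\lambda$. It is sensitive with an endpoint within $4/M$ of a given point with probability at most $C\lambda/M$. The expected number of trees on $J+1$ sensitive observations is thus at most
$$C_JN\lambda(N\lambda/M)^J\le C_JN^{1/3-\kappa J}.$$
Take $J=\lceil1/\kappa\rceil$. With probability tending to one, every connected component has at most $J$ members. We restrict attention to such designs.

Choose a base endpoint $x^0$ in each component. Every endpoint of the component is within $C/M$ of $x^0+t$, for some sum $t$ of at most $J$ terms $\pm s_j$. Call $t$ its *label*. Distinct sums of at most $J+1$ such terms differ by at least a fixed positive amount. For large $N$, it follows that:

- each endpoint has a unique label;
- endpoints within $4/M$ of each other have the same label;
- an observation that is sensitive for $s$ has labels satisfying $t_1-t_2=s$.

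*A shift of the prior.* For each of the boundedly many labels $t$, let $\chi_t$ be the indicator of the $1/M$-neighborhood of the endpoints labeled $t$, convolved with a smooth probability kernel supported in $[-1/M,1/M]$. Then $\chi_t$ equals one at those endpoints and zero at all other endpoints. Define
$$\beta(x)=\sum_t\chi_t(x)\,\frac{u(x-t)-u(x)}{1+u'(x)} .$$
This function depends only on the design and is supported in $[-1,3]$. By (C.1) and $Q\le M$, it satisfies $|\beta^{(r)}|\le C\tau M^r$ for $r\le4$. Its Cameron–Martin norm for the process $b$ is therefore at most
$$CN^{2/3+2\kappa}\,\tau\,M^{1/2}\le CN^{-\kappa}.$$
Given the design, the total variation distance between the laws of $b$ and $b+\beta$ is bounded by this norm. So replacing $\phi_{1,b}$ by $\phi_{1,b+\beta}$ changes $P_1$ by $o(1)$.

*Comparison of the choices.* Fix an observation and an atom $s$. Put $\delta=x_1-x_2-s$ and
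$$h_0=\phi_{0,b}(x_1)-\phi_{0,b}(x_2)-s,\qquad h_1=\phi_{1,b+\beta}(x_1)-\phi_{1,b+\beta}(x_2)-s .$$
We work on the event where $\|b\|_\infty=o(\lambda)$ and $\|b'\|_\infty\le1/2$.

Suppose first that $|\delta|>\lambda$. By (C.1),
$$h_1=\delta+u(x_1)-u(x_2+s)+o(\lambda),$$
and $|u(x_1)-u(x_2+s)|\le|\delta|/2$. So $h_0$ and $h_1$ both have the sign of $\delta$.

Suppose next that $|\delta|\le\lambda$. At an endpoint with label $t$,
$$\phi_{1,b+\beta}(x)=x+u(x-t)+(1+u'(x))b(x).$$
Since $x_1-t_1=x_2-t_2+\delta$, Taylor's formula and (C.1) give
$$u(x_1-t_1)-u(x_2-t_2)=u'(x_2)\delta+O(\lambda^2+\lambda\tau Q),$$
$$u'(x_1)=u'(x_2)+O(\lambda+\tau Q).$$
Because $\lambda^2+\lambda\tau Q=O(N^{-7/6})$, we obtain
$$h_1=(1+u'(x_2))\,h_0+O(N^{-7/6}).$$
The signs of $h_0$ and $h_1$ can thus differ only if $|h_0|\le CN^{-7/6}$. Given $b$, the variable $h_0$ has a bounded density. The probability that this occurs for some observation and some atom is therefore $O(N^{-1/6})$.

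Consequently, with probability tending to one, $\phi_{0,b}$ and $\phi_{1,b+\beta}$ give identical choice probabilities at all $N$ observations. Hence the distance between $P_0$ and $P_1$ tends to zero. Q.E.D.

PROOF OF THEOREM 3(ii) AND (iii): If $\omega\le1/2$, then (ii) follows from (i). Otherwise, take $\nu\in(1/2,\omega)$ and $\kappa'>0$ with $9\kappa'<\nu-1/2$ and $\kappa'<1/10$. Infinitely many $m$ satisfy $\Delta(m)\le m^{-\nu}$. For such $m$, put
$$Q=m,\qquad N=\big\lfloor m^{(2+\nu)/(5/6+3\kappa')}\big\rfloor .$$
The conditions of Lemma C.1 hold with $\kappa'$ when $m$ is large, and so
$$R_N\ge cN^{-(5/3+6\kappa')/(2+\nu)}.$$
Letting $\nu\to\omega$ and $\kappa'\to0$ proves (ii).

If $A$ has rational dimension two, every ratio $s/a$ belongs to $\mathbb Q+\mathbb Q\alpha$ for a single irrational $\alpha$. By Dirichlet's theorem, for every large $Q$ there is $m\le Q$ with $\Delta(m)\le C/Q$. Apply Lemma C.1 with a small $\kappa'$ and $Q=N^{5/18+2\kappa'}$. This gives $R_N\ge cN^{-5/9-4\kappa'}$ for all large $N$.

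If the dimension is one, then $\Delta(m)=0$ for some fixed $m$, and we apply the lemma with $Q=m$. Q.E.D.

PROOF OF THE COROLLARY: The thresholds are the sums of consecutive gaps between the $J$ values, and $a$ is the smallest gap. For $J=2$, apply Theorem 3(iii).

For $J\ge3$, apply the Borel–Cantelli lemma to the ratios of the other $J-2$ gaps to $a$. It gives $\omega\le1/(J-2)$ for almost every choice of the values. The upper bounds now follow from Theorem 2. The lower bounds follow from Theorem 3(iii) when $J=3$ and from Theorem 3(i) when $J\ge4$. Q.E.D.
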